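# The relationships that normalized mutual information recognizes: a zero–one law and a fast estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histogram estimates of $I(X;Y)/\min\{H(X),H(Y)\}$, such as the index MIDI of Jain and Murthy, are meant to approach 1 on a noiseless relationship of any form. This article determines the relationships for which they do. A relationship is a Borel subset of the plane, and the data may follow any law on it with continuous marginals. The grids have balanced bins, growing numbers of rows and columns, at most $n^{1-\gamma}$ cells, and a bound on their shape fixed in advance.

The index tends to 1 under all such laws if and only if the set is a countable union of sets that each avoid a permutation pattern. On any other set, every number in $[0,1]$ is the limit under some law. These exceptional sets include graphs of $C^\infty$ functions. No rank statistic that tends to 0 for all bounded copula densities recognizes a larger class.

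For a recognizable relationship mixed with absolutely continuous noise, the index tends to the noiseless fraction. We estimate this fraction in time $O(n\log n)$, with error $O(n^{-1/2}\log n)$ when a single pattern is avoided and the noise has bounded density relative to the marginals. The zero–one law extends to several predictors. Finally, for every nonempty Borel set in $\mathbb R^d$, the largest information dimension of a law on the set, measured on the quantile scale, is an integer.

## 1 Introduction

A dependence measure used for exploration should respond to relationships whose form was not specified in advance. Reshef et al. (2011) called this property generality. It is often supported by a list of examples such as lines, parabolas, waves and circles, and such a list does not show where the property ends.

Jain and Murthy (2014) proposed MIDI, a histogram estimate of the normalized mutual information of Kvålseth (1987). They state that it tends to 1 whenever one variable is a function of the other, and they base this on the $L_1$ consistency of their density estimate. A noiseless relationship has no joint density, so that argument does not apply. We show that the statement is false in general and find the exact class of relationships for which it holds.

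### 1.1 The question and its answer

Let a relationship be a Borel set $R\subset\mathbb R^2$. An index *recognizes* $R$ if it tends to 1 however the observations are distributed over $R$, provided that the marginals are continuous.

Call a set *sparse* if its points fail to realize some finite permutation pattern. Call it *tame* if it is a countable union of sparse sets, and *wild* otherwise. For the grids described in Section 2.2 we prove the following.

1. Normalized mutual information recognizes exactly the tame sets. On a wild set, every limit in $[0,1]$ occurs. The same holds for MIDI once the marginals are put on a regular scale, for example the uniform one (Theorem 1).
2. No rank statistic that tends to 0 for all bounded copula densities recognizes even one wild set (Theorem 1).
3. If the law is absolutely continuous with respect to the product of its marginals outside a tame set, the limit is the mass of that set. The index can approach it logarithmically slowly. A thresholded histogram has a nearly parametric rate when the set is sparse and the density is bounded (Theorem 2).
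4. A corresponding dichotomy holds for one response and several predictors (Theorem 3).
5. Every nonempty Borel relationship among $d$ variables has a whole number of degrees of freedom, in the sense of its largest information dimension on the quantile scale (Theorem 4).

No smoothness is assumed. The results on wild sets concern the worst case over laws: the laws we construct live on Cantor subsets, and other laws on the same set may have limit 1.

Section 2 reviews earlier work and gives the definitions. Section 3 contains the lemmas and theorems, Section 4 applies them to particular relationships, and Section 5 concludes. A summary table follows the text. Results of other authors that are used in the proofs are stated in the appendix.

## 2 Literature survey and mutual information based indices

### 2.1 Existing results on normalized mutual information

The entropy of a continuous variable diverges as its quantization is refined. The rate of divergence is the information dimension of Rényi (1959), from which Sugiyama and Borgwardt (2013) built a dependence measure. Nagel et al. (2024) and Eerikinharju et al. (2026) avoid the divergence by normalizing with entropies relative to a reference measure, which gives a different quantity from the one studied here. We know of no earlier characterization of the relationships recognized by the quantized index.

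### 2.2 Entropy, mutual information and grids: definitions

Logarithms are natural. For finite-valued variables $\xi^1,\dots,\xi^r$, the total correlation is
$$T=\sum_g H(\xi^g)-H(\xi^1,\dots,\xi^r).$$
For $r=2$ it is the mutual information $I$. It is at most the sum of any $r-1$ of the entropies $H(\xi^g)$. Let $W$ be finite-valued and let $T_w$ be the total correlation given $W=w$. Since conditioning on $W$ lowers an entropy by at most $H(W)$,
$$T\le rH(W)+\sum_w\Pr(W=w)\,T_w. \tag{1}$$

A *grid* is a product of partitions of the axes into finitely many intervals, some of which may be empty. In the plane, $\xi$ and $\eta$ denote the column and the row containing $(X,Y)$. A *rule* chooses a grid with $k_n$ columns and $l_n$ rows from an i.i.d. sample of size $n$ with law $P$. The index is
$$N_n=\frac{\hat I(\xi_n;\eta_n)}{\min\{\hat H(\xi_n),\hat H(\eta_n)\}},$$
where hats refer to the empirical law $P_n$. Quantities without hats are computed under $P$ with the grid held fixed.

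Put $m_n=\min(k_n,l_n)$. A sequence of grids is *balanced* for $P$ if
$$m_n\to\infty,\qquad H(\xi_n)\ge\log k_n-O(1),\qquad H(\eta_n)\ge\log l_n-O(1).$$
A rule is *admissible* for $P$ if, almost surely, its grids are balanced and eventually have at most $n^{1-\gamma}$ cells, for a fixed $\gamma>0$. Given a nondecreasing $\varphi:\mathbb N\to\mathbb N$, the rule has *shape* $\varphi$ if almost surely $\max(k_n,l_n)\le\varphi(m_n)$ eventually. The function $\varphi$ may grow arbitrarily fast.

The rule of Jain and Murthy covers the sample range of $X$ by columns of width $n^cL_{\max}$, where $0<c<1$ and $L_{\max}$ is the largest spacing of the $X$ values. It divides the sample range of $Y$ into $\log_{10}n$ equal rows; we round this number up and extend the outer bins to infinity. MIDI is the larger of the resulting $N_n$ and the value obtained with the axes exchanged.

### 2.3 Other dependence measures and related mathematics

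The maximal information coefficient (Reshef et al. 2011) and the coefficient of Chatterjee (2021) tend to 1 on functional relationships with continuous marginals. They have positive limits for dependent laws with densities, so Theorem 1(c) does not apply to them. Ding and Li (2013) proposed that a measure should return the noiseless fraction of a mixture with independent noise. Theorem 2 gives a property of this kind for $N_n$.

Marcus and Tardos (2004) proved that a $k\times k$ zero–one matrix avoiding a fixed permutation pattern has $O(k)$ ones. It follows at once that a single pattern-avoiding set is at most one-dimensional, and Garbe et al. (2024) studied the finer structure of pattern-avoiding copulas. Klazar and Marcus (2007) obtained the bound $O(k^{d-1})$ in dimension $d$. Lemma 3 adapts their block argument to all intermediate exponents, a statement we have not found in the literature.

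Lemma 5 uses the kernel argument behind the perfect set theorem and the covering theorem of Solecki (1994). The copulas in Lemma 7 are iterated versions of the shuffles of Mikusiński et al. (1992). Randomizing a law at scales the sample cannot see is a standard device; see Devroye and Györfi (1990) and, for mutual information, Pichler et al. (2020).

## 3 Limits of the index: characterization and estimation

### 3.1 Sparse, tame and wild relationships

Divide the coordinates of $\mathbb R^d$ into $r$ groups. Unless stated otherwise, each group is a single coordinate. Open boxes in the space of one group are *separated* if their projections on every axis are pairwise disjoint. For a single coordinate they are simply disjoint open intervals. We number separated boxes in increasing order of their first coordinate.

**Definition.** A set $A$ is *$t$-full* if each group $g$ has separated open boxes $B^g_1,\dots,B^g_t$ such that $A$ meets all $t^r$ products $B^1_{i_1}\times\dots\times B^r_{i_r}$. It is *sparse* if it is not $t$-full for some $t$. It is *tame* if it is a countable union of sparse sets, and *wild* otherwise.

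In the plane this agrees with Section 1.1. A $t$-full set contains every pattern of length $t$. Conversely, a set containing the pattern of a slightly rotated $t\times t$ lattice is $t$-full.

Subsets and closures of sparse sets are sparse. So are finite unions: colour each product box by a member of the union that meets it, and apply Theorem C. Consequently, if $R$ is tame and measurable, then for every law $P$ and every $\varepsilon>0$,
$$P(A)\ge P(R)-\varepsilon\quad\text{for some closed sparse set }A. \tag{2}$$

Let $\mathcal P(R)$ consist of the laws with continuous marginals that have the same copula as some law with continuous marginals carried by $R$. This allows any distribution over $R$ and any monotone change of units. The tables of cell probabilities obtainable from a law with continuous marginals depend only on its copula. A statement about all balanced sequences of grids therefore passes between laws with the same copula.

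### 3.2 The choice of bins and the passage from sample to law

**Lemma 1.** Fix $d$, $\gamma>0$ and a law $P$ on $\mathbb R^d$. Almost surely, the difference between the empirical and the true entropy of the cell index tends to 0, uniformly over grids with at most $n^{1-\gamma}$ cells. Hence every admissible rule satisfies, almost surely,
$$N_n=\frac{I(\xi_n;\eta_n)}{\log m_n}+O\Big(\frac1{\log m_n}\Big). \tag{3}$$

*Proof.* Put $K=\lfloor n^{1-\gamma}\rfloor$. These grids partition $2n$ points in at most $(2n+1)^{dK}$ ways. Theorem A with $\varepsilon=n^{-\gamma/3}$ gives a summable bound, because $n\varepsilon^2$ exceeds $K\log n$ by a power of $n$. So, almost surely, all empirical tables are eventually within $n^{-\gamma/3}$ of the true ones in $\ell_1$. Theorem B gives the first claim.

The claim applies to the marginal partitions as well. Formula (3) follows since $\min\{H(\xi_n),H(\eta_n)\}=\log m_n+O(1)$ and $0\le I\le\log m_n$. ∎

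In particular, consider equal-frequency bins with deterministic $k_n,l_n\to\infty$ and $k_nl_n\le n^{1-\gamma}$. This rule is admissible for every law with continuous marginals, and it has some shape $\varphi$.

Call a marginal *regular* if:

- its support is a compact interval $[u,v]$;
- it has a density $f$ with $\int f\log f<\infty$;
- every subinterval $J$ has probability at least $\kappa|J|^\beta$, for some $\kappa>0$ and $1\le\beta<1/c$.

The uniform law is regular.

**Lemma 2.** If both marginals are regular, the rule of Jain and Murthy is admissible and has shape $\varphi(l)=10^l$, for either order of the axes.

*Proof.* The sample range is at most $(n-1)L_{\max}$, so $k_n\le\lceil n^{1-c}\rceil$. Thus there are eventually at most $n^{1-c/2}$ cells.

Put $h=(3\log n/(\kappa n))^{1/\beta}$ and cut $[u,v]$ into pieces of length between $h$ and $2h$. There are at most $n$ pieces, and each is empty with probability at most $n^{-3}$. Almost surely, therefore, $L_{\max}\le4h$ eventually, and the sample range tends to $v-u$. Since $1/\beta>c$, the number $k_n$ exceeds a positive power of $n$. Hence eventually $m_n=l_n$ and $k_n\le n\le10^{l_n}$.

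Let $\zeta$ be the index of $X$ among $k_n$ equal parts of $[u,v]$. Jensen's inequality gives
$$H(\zeta)\ge\log k_n-\int f\log\big((v-u)f\big).$$
The column width is less than $2(v-u)/k_n$, so the sample points of one column lie in at most three parts. Thus $\hat H(\xi_n)\ge\hat H(\zeta)-\log3$. Lemma 1, applied to both partitions, gives $H(\xi_n)\ge\log k_n-O(1)$. The same comparison works for the rows. ∎

### 3.3 Counting occupied cells

**Lemma 3.** For $0\le r\le d$ and $t\ge2$ there is a constant $C$ with the following property. If no projection of $A\subset\mathbb R^d$ on $r+1$ coordinates is $t$-full, then $A$ meets at most $Ck^r$ cells of any grid with at most $k$ intervals per axis.

*Proof.* We first show that $|A|\le C_rk^r$ when $A\subset\{1,\dots,k\}^d$, by induction on $r$ with $d$ and $t$ fixed. For $r=0$, each coordinate takes fewer than $t$ values, so $|A|\le t^d$. The case $r=d$ is trivial.

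Let $1\le r<d$, and let $f(k)$ be the largest possible size of $A$. Fix an integer $b\ge\max(2,2C_{r-1})$. Take $A\subset\{1,\dots,bk\}^d$ satisfying the hypothesis, and divide the cube into $k^d$ blocks of side $b$. If a projection of the set of indices of the occupied blocks is $t$-full, then so is the same projection of $A$. Hence at most $f(k)$ blocks are occupied.

Call a block $B$ *rich* if the projection of $A\cap B$ on some set $S$ of $r$ coordinates is $t$-full. By induction, a block that is not rich holds at most $C_{r-1}b^{r-1}$ points.

Give each rich block a *type*, consisting of one such $S$, the block's indices on the axes in $S$, and the projection of $A\cap B$ on $S$. There are at most $2^dk^r2^{b^r}$ types.

Fix a type and an axis $j\notin S$. Suppose that blocks of this type had $t$ different indices on axis $j$. They share the same $t$-full projection on $S$, so the projection of $A$ on $S\cup\{j\}$ would be $t$-full, contrary to the hypothesis. Hence each type has at most $t^d$ blocks, and each of them holds at most $b^d$ points.

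With $D=2^d2^{b^r}t^db^d$ we obtain
$$f(bk)\le C_{r-1}b^{r-1}f(k)+Dk^r,\qquad\text{so}\qquad \frac{f(bk)}{(bk)^r}\le\frac12\,\frac{f(k)}{k^r}+D.$$
Since $f(1)=1$, this gives $f(b^i)\le2Db^{ir}$ for all $i$. By monotonicity, $f(k)\le2Db^rk^r$ for all $k$.

Now let $A\subset\mathbb R^d$, and consider the set of indices of the cells it meets. Suppose that a projection of this set on $r+1$ coordinates is $2t$-full. On each of these axes we then have nonempty intervals $J_1<\dots<J_{2t}$, all of whose products meet the projection of $A$. Cutting each axis at one point of each of $J_2,J_4,\dots,J_{2t}$ puts $J_1,J_3,\dots,J_{2t-1}$ in disjoint open intervals. That projection of $A$ is then $t$-full, a contradiction. So the discrete bound applies with $2t$ in place of $t$. ∎

**Lemma 4.** Let $P$ be a law on $\mathbb R^2$, let $R$ be a tame Borel set, and let the grids be balanced for $P$.

(i) We have $\liminf I(\xi_n;\eta_n)/\log m_n\ge P(R)$. If $R$ is sparse and $P(R)=1$, then $I(\xi_n;\eta_n)\ge\log m_n-O(1)$.

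(ii) If the restriction of $P$ to the complement of $R$ is absolutely continuous with respect to $P_X\times P_Y$, then $I(\xi_n;\eta_n)/\log m_n\to P(R)$.

*Proof.* Let $A$ be closed and sparse with $P(A)=p$, and put $K=\max(k_n,l_n)$. By Lemma 3, $A$ meets at most $CK$ of the $Km_n$ cells. Conditioning on the indicator of $A$ gives
$$H(\xi_n,\eta_n)\le\log2+p\log(CK)+(1-p)\log(Km_n).$$
Balance gives $H(\xi_n)+H(\eta_n)\ge\log(Km_n)-O(1)$. Hence $I\ge p\log m_n-O(1)$, and (i) follows from (2).

For (ii), let $D_B$ be the part of the complement of $R$ on which the density is at most $B$, where $B\ge1$. Mutual information is the least Kullback–Leibler divergence from a product law. Given $D_B$, it is therefore at most $\log(B/P(D_B))$. By (1),
$$I(\xi_n;\eta_n)\le2\log2+\log B+1+(1-P(D_B))\log m_n.$$
Divide by $\log m_n$, and use $P(D_B)\to1-P(R)$ as $B\to\infty$. ∎

### 3.4 Laws on a wild relationship

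In Lemmas 5 and 6 the coordinates of $\mathbb R^d$ are divided into $r$ groups in any way.

A *scheme* is a rooted tree in which each node $v$ has an integer $M_v\ge2$ and a probability vector $p_v$ on $\{1,\dots,M_v\}^r$. The children of $v$ are labelled by the points of positive probability. Choosing successive children with these probabilities gives a random infinite branch $\omega$.

A *realization* of the scheme is a continuous map $z$ from branches to $\mathbb R^d$, together with separated open boxes $B^g_{v,1},\dots,B^g_{v,M_v}$ for every node $v$ and group $g$, such that
$$z(\omega)\in B^1_{v,i_1}\times\dots\times B^r_{v,i_r}$$
whenever $\omega$ passes through the child $(i_1,\dots,i_r)$ of $v$. Its *law* is the law of $z(\omega)$.

In all our schemes, the $r$ marginals of $p_v$ give mass at most $1/2$ to each point, except possibly at the root. A given value of a coordinate in group $g$ is compatible with at most one label $i_g$ at each node, so it has probability zero. The laws below therefore have continuous marginals.

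**Lemma 5.** Every scheme has a realization with values in any given wild analytic set $R$.

*Proof.* Write $R=h(\mathcal N)$, where $h$ is continuous and $\mathcal N=\mathbb N^{\mathbb N}$ carries a complete metric (Theorem D). Let $O$ be the union of the members of a countable base that have tame images. Then $h(O)$ is tame, so the closed set $F=\mathcal N\setminus O$ is nonempty.

If a basic open set $U$ meets $F$, then $h(U\cap F)$ is wild. Otherwise $h(U)\subset h(U\cap F)\cup h(O)$ would be tame, and $U$ would lie in $O$. So every nonempty relatively open subset of $F$ has an image that is $t$-full for all $t$.

Assign the set $F$ to the root. Suppose a nonempty relatively open set $U_v\subset F$ has been assigned to $v$. Choose boxes showing that $h(U_v)$ is $M_v$-full. For the child $w$ with label $(i_1,\dots,i_r)$, the set
$$U_v\cap h^{-1}\big(B^1_{v,i_1}\times\dots\times B^r_{v,i_r}\big)$$
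is nonempty and relatively open. Choose a nonempty relatively open $U_w$ whose closure lies in this set and whose diameter is at most $2^{-\operatorname{depth}(w)}$.

Along a branch $\omega$ these sets shrink to a single point $u(\omega)$, which depends continuously on $\omega$. Take $z=h\circ u$. ∎

Say that a grid has *order* $l$ if it has at most $\varphi(l)$ intervals on each axis, and every group except possibly one is divided into at most $l$ cells. Let $\xi^g$ be the cell index of group $g$. Under any law, the total correlation of $\xi^1,\dots,\xi^r$ is then at most $(r-1)\log l$.

**Lemma 6.** For every nondecreasing $\varphi:\mathbb N\to\mathbb N$ there is a scheme such that, under the law of any realization, the total correlation is $o(\log l)$ as $l\to\infty$, uniformly over grids of order $l$.

*Proof.* The idea is to give each node its own scale, so that at any resolution only one node, of small mass, is in the course of being resolved.

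Every $p_v$ is uniform on $\{1,\dots,M_v\}^r$. Let $V_1$ consist of the root. Given $V_q$, let $v_q$ be a node of least depth in it, and put
$$L_q=|V_q|^q,\qquad M_{v_q}=2q\,\varphi(L_q).$$
Obtain $V_{q+1}$ by replacing $v_q$ with its children. Every node is eventually treated, the numbers $L_q$ increase to infinity, and $\Pr(\omega\text{ passes through }v_q)\to0$.

Take a grid of order $l$, with $L_q\le l<L_{q+1}$. Let $W$ be the node of $V_q$ on the random branch. Every $v\in V_q$ other than $v_q$ is treated after step $q$, so $M_v\ge q\varphi(l)$.

Call a box $B^g_{v,i}$ *cut* if it is not contained in one cell of group $g$. Because the boxes are separated, each division point of an axis cuts at most one box at $v$. Let $E$ be the event that $W\ne v_q$ and that none of the $r$ boxes selected at $W$ is cut. Then
$$\Pr(E^c)\le\Pr(W=v_q)+d/q.$$

Given $W=v\ne v_q$, the labels $i_1,\dots,i_r$ are independent, and $E$ is an intersection of conditions on the individual labels. They therefore remain independent given $E$. On $E$, each $\xi^g$ is a function of $i_g$. So the total correlation given $W=v$ and $E$ is zero. Applying (1) to the pair $(W,1_E)$ gives
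$$T\le r\log(2|V_q|)+\big(\Pr(W=v_q)+d/q\big)(r-1)\log l.$$
Finally, $\log|V_q|\le(\log l)/q$, and $q\to\infty$ as $l\to\infty$. ∎

**Lemma 7.** Let $R\subset\mathbb R^2$ be a wild Borel set. Let $S_n$ be Borel statistics that tend to 0 in probability for samples from every copula with a bounded density. Then there are a copula $C\in\mathcal P(R)$ and a sequence $n_j\to\infty$ such that $S_{n_j}\to0$ almost surely under $C$.

*Proof.* Consider schemes in which every node $v$ of depth $j\ge0$ has $M_v=M_j$, and $p_v$ is uniform on $\{(i,\pi_v(i))\}$ for a permutation $\pi_v$. Realize such a scheme in $R$ by Lemma 5.

Write $(a_j,b_j)$ for the label chosen at depth $j$. The $x$ coordinates of branches are ordered lexicographically by $(a_j)$, and the $y$ coordinates by $(b_j)$. Each of these two sequences consists of independent uniform digits. The copula $C$ of the realization is therefore the law of
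$$\Big(\sum_j\frac{a_j-1}{M_0\cdots M_j},\ \sum_j\frac{b_j-1}{M_0\cdots M_j}\Big).$$

Let $C_j$ be the law obtained by replacing all digits of depth at least $j$ by independent uniform ones. It is a copula with a bounded density, and it depends only on the scheme at depths less than $j$. Once $M_0,\dots,M_{j-1}$ are fixed, it has finitely many possible values. Choose $n_j$, larger than its predecessors, so that
$$\Pr\big(|S_{n_j}|>2^{-j}\big)\le2^{-j}$$
under each of these values. Then put $M_j=2^{j+1}n_j^2$.

Now choose all the $\pi_v$ independently and uniformly. Fix $j$, write $n=n_j$, and condition on the permutations of depth less than $j$. Let $Q$ be the joint law of the digits of $n$ observations from $C$, averaged over the remaining permutations. Let $Q'$ be the corresponding law for $C_j$. Let $D$ be the event that the $n$ digits $a_j$ are distinct and the $n$ digits $b_j$ are distinct. We compare $Q$ and $Q'$ depth by depth.

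- The digits of depth less than $j$ have the same law under both.
- Given those, each value of the depth-$j$ digits in $D$ has probability $M_j^{-2n}$ under $Q'$. Under $Q$ it has at least this probability, because the digits $b_j$ at one node are drawn without replacement.
- On $D$, the $n$ branches enter distinct nodes and afterwards use disjoint sets of permutations. The deeper digits are then independent and uniform under both laws.

Thus $Q\ge Q'$ on $D$. Also $Q'(D^c)\le n^2/M_j\le2^{-j}$. It follows that $Q(|S_n|>2^{-j})\le2^{1-j}$.

The sum $\sum_j\Pr_C(|S_{n_j}|>2^{-j})$ therefore has finite expectation over the permutations. Fix permutations for which it is finite and apply the Borel–Cantelli lemma. ∎

### 3.5 The zero–one law

The lemmas combine to give the main result.

**Theorem 1.** Let $R\subset\mathbb R^2$ be a Borel set.

(a) If $R$ is tame, then $N_n\to1$ almost surely for every $P\in\mathcal P(R)$ and every rule admissible for $P$. If $R$ is sparse, then $1-N_n=O(1/\log m_n)$ almost surely.

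(b) If $R$ is wild, then for every nondecreasing $\varphi$ and every $\theta\in[0,1]$ there is a law on $R$ with continuous marginals under which $N_n\to\theta$ almost surely, for every admissible rule of shape $\varphi$. The same holds for every law with continuous marginals and the same copula.

(c) If $R$ is wild, no sequence of Borel statistics tends in probability to 0 under every copula with a bounded density and to 1 under every copula in $\mathcal P(R)$.

In particular, MIDI tends to 1 almost surely for every $P\in\mathcal P(R)$ with regular marginals if and only if $R$ is tame.

*Proof.* Part (a) follows from Lemma 4(i), the remark on copulas in Section 3.1, and (3). Part (c) follows from Lemma 7.

For (b), give the root the child $(1,1)$ with probability $\theta$ and the child $(2,2)$ with probability $1-\theta$. Below $(2,2)$ use the scheme of Lemma 6. Below $(1,1)$ give every node the children $(1,1)$ and $(2,2)$, with probability $1/2$ each. Realize this scheme in $R$ by Lemma 5.

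The branches through $(1,1)$ map onto a compact set of mass $\theta$ on which $Y$ increases with $X$. This set is not 2-full. By Lemma 4(i), $\liminf I/\log m_n\ge\theta$ along any balanced sequence of grids.

The grids of a rule of shape $\varphi$ eventually have order $m_n$. Condition on the first child in (1) and use Lemma 6 to get
$$I\le2\log2+\theta\log m_n+o(\log m_n).$$
Hence $I/\log m_n\to\theta$, and (3) gives (b).

The statement on MIDI follows from (a), from (b) applied with uniform marginals, and from Lemma 2. ∎

The distribution of a rank statistic depends only on the copula. For rank statistics, the failure in (c) therefore occurs under a law carried by $R$ itself. The index $N_n$ does tend to 0 for every copula density, by Lemma 4(ii) with $R$ empty. So the equal-frequency index recognizes every relationship that any rank statistic with this property can recognize.

### 3.6 Mixtures with noise and a faster algorithm

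The error $1/\log m_n$ in Theorem 1(a) is attained, as Section 4.1 shows. The counting bound suggests a more accurate way to estimate the same limit.

1. Rank the $X$ values and the $Y$ values, and put $k=\lfloor\sqrt n\rfloor$.
2. Place the observation with ranks $(i,j)$ in the cell $(\lceil ki/n\rceil,\lceil kj/n\rceil)$.
3. Call a cell *heavy* if it holds at least $\log n$ observations.
4. Return the fraction $\hat\theta_n$ of observations that lie in heavy cells.

This takes $O(n\log n)$ operations.

**Theorem 2.** Let $P$ have continuous marginals and let $R\subset\mathbb R^2$ be a tame Borel set. Suppose that outside $R$ the law $P$ has a density with respect to $P_X\times P_Y$, and put $\theta=P(R)$. Then $N_n\to\theta$ almost surely for every admissible rule, and $\hat\theta_n\to\theta$ almost surely.

If in addition $R$ is not $t$-full and the density is at most $B$, then for $n\ge2$,
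$$E|\hat\theta_n-\theta|\le C(t,B)\,\frac{\log n}{\sqrt n}.$$

*Proof.* The claim on $N_n$ follows from Lemma 4(ii) and (3).

Let $D_B$ be as in the proof of Lemma 4, and fix $0<\delta\le1$. We first show that, with probability $1-O(n^{-2})$,
$$\text{every cell holds fewer than }\delta\log n\text{ observations from }D_B. \tag{4}$$
The implied constant depends only on $B$ and $\delta$.

Divide each axis into $k$ fixed intervals of probability $1/k$. By the Chernoff bound, all of them hold at least $n/(2k)$ observations, except with probability $2ke^{-n/(8k)}$. A rank bin holds at most $2n/k$ observations, so these then lie in at most six fixed intervals. The observations of a rank cell thus lie in at most 36 fixed cells.

The part of $D_B$ in a fixed cell has probability at most $B/k^2\le4B/n$. The probability that some fixed cell holds at least $s$ observations from $D_B$ is therefore at most $n(4B)^s/s!$. Taking $s=\lceil\delta\log n/36\rceil$ proves (4).

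Next, let $A$ be a sparse Borel set. By Lemma 3 its observations occupy at most $Ck$ cells, so
$$\hat\theta_n\ge P_n(A)-Ck\log n/n. \tag{5}$$
With (2), this gives $\liminf\hat\theta_n\ge\theta$ almost surely.

Under (4), observations from $D_B$ make up at most a fraction $\delta$ of each heavy cell. Hence $(1-\delta)\hat\theta_n\le1-P_n(D_B)$. Almost surely (4) holds for all large $n$. Letting $n\to\infty$, and then $B\to\infty$ and $\delta\to0$ along sequences, gives $\limsup\hat\theta_n\le\theta$.

Under the additional assumptions, every observation lies in $R\cup D_B$ almost surely. By (4) with $\delta=1$, each heavy cell contains an observation from $R$ and fewer than $\log n$ observations from outside $R$. There are at most $Ck$ such cells, so $\hat\theta_n\le P_n(R)+Ck\log n/n$ with probability $1-O(n^{-2})$. Combine this with (5) for $A=R$ and with $E|P_n(R)-\theta|\le n^{-1/2}$. ∎

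The algorithm uses neither $t$ nor $B$. For $t\ge2$ and $B\ge1$ its rate is minimax up to the logarithm. Indeed, for mixtures of the uniform laws on the diagonal and on the square, estimating $\theta$ is the same as estimating the bias of a coin.

### 3.7 More than two variables

First let $X\in\mathbb R^a$ be a vector of predictors and let $Y$ be real. Here fullness refers to the two groups $X$ and $Y$. Grids have $k_n$ intervals on each predictor axis and $l_n\le k_n$ rows, and $\xi_n$ is the cell of $X$. Balance is required on each axis separately. The other definitions and formula (3) are unchanged, with $m_n=l_n$.

Counting cells no longer suffices, because the entropy of $\xi_n$ can lie anywhere between about $\log k_n$ and $a\log k_n$. We argue one scale at a time instead.

**Lemma 8.** Let $P$ have continuous one-dimensional marginals, let $R\subset\mathbb R^a\times\mathbb R$ be a tame Borel set, and let the grids be balanced. Then $\liminf I(\xi_n;\eta_n)/\log l_n\ge P(R)$.

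*Proof.* By (2), it is enough to treat a closed set $A$ that is not $t$-full. Apply the marginal distribution functions to the coordinates. The closure of the image of $A$ is not $t$-full, since disjoint open intervals have disjoint open intervals as preimages. We may therefore assume uniform marginals. Put $p=P(A)$.

Fix an integer $M\ge2$ and put $b=atM^{t+1}$. Let $\eta^{(j)}$ be the index of $Y$ among $M^j$ equal intervals. Let $\xi^{(j)}$ be the cube containing $X$ when each predictor axis has $bM^j$ equal intervals. Boundaries have probability zero, so we regard these cubes and intervals as open.

Call a pair $(Q,J)$ of a cube and an interval of level $j$ *crowded* if $A$ meets $Q\times J'$ for at least $t$ of the $M$ subintervals $J'$ of $J$.

Fix $J$ and $t$ of its subintervals, and consider the cubes $Q$ for which $A$ meets all $t$ products. A maximal separated family of these cubes has fewer than $t$ members. Each of the cubes has the same projection on some axis as a member of this family. So $X$ falls in their union with probability at most $at/(bM^j)$. There are $M^j$ choices of $J$ and at most $M^t$ choices of subintervals. Hence the crowded pairs have total probability at most $1/M$.

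On $A$, in a pair that is not crowded, $\eta^{(j+1)}$ has fewer than $t$ possible values. Therefore
$$H\big(\eta^{(j+1)}\mid\eta^{(j)},\xi^{(j)},1_A\big)\le\log t+(1-p+1/M)\log M.$$
Since $\xi^{(s)}$ determines $\xi^{(j)}$ for $j<s$, the chain rule gives
$$H\big(\eta^{(s)}\mid\xi^{(s)}\big)\le\log2+s\log t+(1-p+1/M)\,s\log M.$$

Let $s$ be the largest integer with $bM^s\le l_n$. Then
$$H(\eta_n\mid\xi_n)\le H\big(\eta_n\mid\eta^{(s)}\big)+H\big(\eta^{(s)}\mid\xi^{(s)}\big)+H\big(\xi^{(s)}\mid\xi_n\big).$$
Two partitions of a line into at most $k$ intervals have a common refinement with at most $2k$ intervals. So the first term is at most $\log(2l_n)-s\log M\le\log(2bM)$. The last term is at most $\sum_{i=1}^a\{\log(2k_n)-H(\xi_{n,i})\}$, where $\xi_{n,i}$ is the index on axis $i$. By balance, this is $O(1)$.

Since $H(\eta_n)=\log l_n-O(1)$, we obtain
$$\liminf\frac{I(\xi_n;\eta_n)}{\log l_n}\ge p-\frac1M-\frac{\log t}{\log M}.$$
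Let $M\to\infty$. ∎

**Theorem 3.** Let $R\subset\mathbb R^a\times\mathbb R$ be a Borel set, and consider laws on $R$ with continuous one-dimensional marginals. If $R$ is tame, then $N_n\to1$ almost surely for every such law and every admissible rule. If $R$ is wild, then for every nondecreasing $\varphi$ and every $\theta\in[0,1]$ there is such a law under which $N_n\to\theta$ almost surely for every admissible rule of shape $\varphi$.

*Proof.* The first claim follows from Lemma 8 and (3). For the second, use the scheme in the proof of Theorem 1(b), with the two groups $X$ and $Y$. On the part of mass $\theta$, the response increases with the first predictor, so that part is not 2-full. Lemma 8 gives the lower bound $\theta$. The upper bound follows as before from (1) and Lemma 6. ∎

Now treat all $d$ coordinates alike, each as its own group. For a Borel set $R\subset\mathbb R^d$, let $\rho(R)$ be the largest number of coordinates on which the projection of $R$ is wild, or 0 if there are none. For a random vector $Z$ with law $P$ and marginal distribution functions $F_i$, put
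$$H_P(k)=H\big(\lceil kF_1(Z_1)\rceil,\dots,\lceil kF_d(Z_d)\rceil\big).$$
The limit of $H_P(k)/\log k$, when it exists, is the information dimension on the quantile scale. For a single law it can be fractional, as Theorem 1(b) shows.

**Theorem 4.** Let $R\subset\mathbb R^d$ be a nonempty Borel set. Every law $P$ on $R$, with or without atoms, satisfies
$$\limsup_{k\to\infty}\frac{H_P(k)}{\log k}\le\rho(R),$$
and for some law on $R$ the limit exists and equals the integer $\rho(R)$.

Moreover, $\rho(R)$ is the maximum packing dimension of the images of $R$ under maps $(z_1,\dots,z_d)\mapsto(\psi_1(z_1),\dots,\psi_d(z_d))$, where the $\psi_i$ are increasing homeomorphisms of $\mathbb R$.

*Proof.* Write $\rho=\rho(R)$.

*Upper bounds.* These are trivial if $\rho=d$. Otherwise, every projection of $R$ on $\rho+1$ coordinates is covered by an increasing sequence of closed sparse sets. Intersect their preimages with one another and with growing cubes. This covers $R$ by an increasing sequence of compact sets $A_i$, each satisfying the hypothesis of Lemma 3 with $r=\rho$. Conditioning on the indicator of $A_i$ gives
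$$H_P(k)\le\log2+\log\big(C_i(k+1)^\rho\big)+(1-P(A_i))\,d\log(k+1).$$
Let $k\to\infty$ and then $i\to\infty$.

The images of the $A_i$ under the stated maps satisfy the same hypothesis. By Lemma 3 they have upper box dimension at most $\rho$. So every image of $R$ has packing dimension at most $\rho$ (Theorem E).

*Lower bounds.* Suppose $\rho\ge1$, and let the projection $\pi_S(R)$ be wild, with $|S|=\rho$. Write $R=h(\mathcal N)$ with $h$ continuous. Apply the proof of Lemma 5 to the map $\pi_S\circ h$ and the scheme of Lemma 6 with $r=\rho$ and $\varphi(l)=l$. Let $P$ be the law of $h(u(\omega))$, which is carried by $R$.

The coordinates in $S$ have continuous marginals, so their quantile indices each have entropy $\log k$. By Lemma 6, their joint entropy is $\rho\log k-o(\log k)$. This is a lower bound for $H_P(k)$, so $H_P(k)/\log k\to\rho$.

Finally, take $\psi_i(x)=x+F_i(x)$ for $i\in S$, and the identity for the other coordinates. The map $\psi(z)\mapsto(F_i(z_i))_{i\in S}$ is Lipschitz. It sends $\psi(R)$ onto a set $R'\subset[0,1]^\rho$ that carries the copula of the coordinates in $S$.

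Suppose $R'$ had packing dimension less than some $s<\rho$. Then for every $\varepsilon>0$, some closed set of upper box dimension less than $s$ would have copula mass at least $1-\varepsilon$. The joint entropy above would be at most $(s+\varepsilon\rho)\log k+O(1)$, which is false for small $\varepsilon$. So $R'$, and hence $\psi(R)$, has packing dimension at least $\rho$. ∎

## 4 Results for particular relationships

We use one test for wildness. If a nonempty locally compact set has no nonempty sparse relatively open subset, then it is wild. This follows from Baire's theorem, since closures of sparse sets are sparse. Table 1 collects the examples.

### 4.1 Piecewise monotone curves and the circle

A monotone arc is not 2-full, so a finite union of monotone arcs is sparse. This covers the line, the parabolas, the exponential, the sinusoids and the circle in the experiments of Jain and Murthy.

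Their circle has $X$ uniform on $[0,1]$ and $Y=\pm\sqrt{1-(2X-1)^2}$ with a random sign. The density of $Y$ is $|y|/(2\sqrt{1-y^2})$, which is regular with $\beta=2$ for their choice $c=0.1$. By Theorem 1, MIDI tends to 1.

The convergence is very slow. Given either variable, the other has two equally likely values. For a balanced grid the largest bin probability tends to 0, so these two values fall in different bins with probability tending to 1. Hence both $H(\eta_n\mid\xi_n)$ and $H(\xi_n\mid\eta_n)$ are at least $\log2-o(1)$. By Lemma 1, every admissible rule has
$$1-N_n\ge\frac{\log2-o(1)}{\log m_n}\quad\text{almost surely}.$$
The error of MIDI is therefore of exact order $1/\log\log n$. The value 0.5 that Jain and Murthy report at $n=10^4$ is not the limit. It agrees with $1-\log2/\log4$, the value for four bins. By Theorem 2, the mean error of $\hat\theta_n$ on this example is $O(n^{-1/2}\log n)$.

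### 4.2 Rough functions

The graph of a continuous function $f$ that is monotone on no interval is wild. To see this, we show by induction on $t$ that every interval contains $t$ disjoint open subintervals whose images contain a common open interval $J$.

The case $t=1$ holds because $f$ is not constant on any interval. For the next step, take a subinterval of the last interval that $f$ maps into $J$. It contains points $x<y<z$ with $f(y)$ strictly above, or strictly below, both $f(x)$ and $f(z)$. The images of $(x,y)$ and $(y,z)$ then contain a common open subinterval of $J$, which completes the induction.

Dividing $J$ into $t$ parts shows that every portion of the graph is $t$-full. Almost every Brownian path is an example.

### 4.3 Smooth functions

Build a Cantor set by placing $(j+1)^2$ disjoint closed intervals of level $j$ inside each interval of level $j-1$, with lengths tending to 0. Let $g_j$ be a $C^\infty$ function with values in $[0,j]$ that is constant on each interval of level $j$. Within each parent interval, let these constants run through $0,1,\dots,j$ cyclically from left to right.

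Put $f=\sum_j\varepsilon_jg_j$. Choose $\varepsilon_j>0$ decreasing so fast that the series converges with all its derivatives and $\sum_{i>j}i\varepsilon_i<\varepsilon_j/2$.

Over the Cantor points in an interval of level $j-1$, the terms before the $j$th are constant. The terms after it contribute less than $\varepsilon_j/2$. That part of the graph is therefore $(j+1)$-full, and so the graph of the $C^\infty$ function $f$ is wild.

Apply Theorem 1(b) to this graph with $\theta=0$, and pass to the copula. We obtain uniform variables, the second a Borel function of the first, for which MIDI tends to 0 almost surely.

### 4.4 Several predictors

The graph of $Y=\max(X_1,\dots,X_a)$ is sparse. It is a finite union of sets on which $Y=X_i$ for one $i$, and none of these is 2-full.

The graph of $Y=X_1+X_2$ is wild. In any open set of predictor values, choose $t$ points on one line $x_1+x_2=y_0$ and surround them by small separated boxes. The image of each box contains a neighbourhood of $y_0$, so that portion of the graph is $t$-full. By Theorem 3, for equal-frequency bins there is a law of the predictors under which even their sum receives limiting index 0.

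## 5 Conclusion and future work

For admissible grids of a given shape and laws with continuous marginals, the generality of normalized mutual information has an exact description. The index recognizes the countable unions of pattern-avoiding sets, and on every other Borel set its worst limit is 0. The boundary depends on order alone. It includes circles and excludes some infinitely differentiable functions, and no rank statistic that vanishes on bounded copula densities can extend it.

Three questions remain. We have not treated a vector response. We do not know whether a near-linear-time algorithm can remove the logarithm in Theorem 2. The constant in that theorem comes from Lemma 3 and grows quickly with $t$, so the small-sample behaviour of $\hat\theta_n$ needs separate study.

## 6 Table

**Table 1.** Limits of $N_n$ over laws with continuous marginals, for admissible rules of a fixed shape.

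| Relationship | Class | Limits that occur |
|---|---|---|
| Finitely many monotone arcs, such as a circle | sparse | only 1 |
| Countably many monotone arcs | tame | only 1 |
| Continuous, nowhere monotone function | wild | all of $[0,1]$ |
| The $C^\infty$ function of Section 4.3 | wild | all of $[0,1]$ |
| Maximum of several predictors | sparse | only 1 |
| Sum of two predictors | wild | all of $[0,1]$ |

## References

Chatterjee S (2021) A new coefficient of correlation. J Amer Statist Assoc 116

Csiszár I, Körner J (2011) Information Theory: Coding Theorems for Discrete Memoryless Systems, 2nd edn. Cambridge University Press

Devroye L, Györfi L (1990) No empirical probability measure can converge in the total variation sense for all distributions. Ann Statist 18

Ding AA, Li Y (2013) Copula correlation: an equitable dependence measure and extension of Pearson's correlation. arXiv:1312.7214

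Eerikinharju P, Tuononen M, Hautamäki V (2026) NMINE: normalized mutual information neural estimation. arXiv:2607.27710

Falconer K (2014) Fractal Geometry, 3rd edn. Wiley

Garbe F, Hladký J, Kun G, Pekárková K (2024) On pattern-avoiding permutons. Random Structures Algorithms 65

Graham RL, Rothschild BL, Spencer JH (1990) Ramsey Theory, 2nd edn. Wiley

Jain N, Murthy CA (2014) A new estimate of mutual information based measure of dependence between two variables: properties and fast implementation. arXiv:1411.2883

Kechris AS (1995) Classical Descriptive Set Theory. Springer

Klazar M, Marcus A (2007) Extensions of the linear bound in the Füredi–Hajnal conjecture. Adv Appl Math 38

Kvålseth TO (1987) Entropy and correlation: some comments. IEEE Trans Syst Man Cybern 17

Lugosi G, Nobel A (1996) Consistency of data-driven histogram methods for density estimation and classification. Ann Statist 24

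Marcus A, Tardos G (2004) Excluded permutation matrices and the Stanley–Wilf conjecture. J Combin Theory Ser A 107

Mikusiński P, Sherwood H, Taylor MD (1992) Shuffles of Min. Stochastica 13

Nagel D, Diez G, Stock G (2024) Accurate estimation of the normalized mutual information of multidimensional data. arXiv:2405.04980

Pichler G, Piantanida P, Koliander G (2020) On the estimation of information measures of continuous distributions. arXiv:2002.02851

Rényi A (1959) On the dimension and entropy of probability distributions. Acta Math Acad Sci Hungar 10

Reshef DN et al. (2011) Detecting novel associations in large data sets. Science 334

Solecki S (1994) Covering analytic sets by families of closed sets. J Symbolic Logic 59

Sugiyama M, Borgwardt KM (2013) Measuring statistical dependence via the mutual information dimension. Proc IJCAI

## Appendix: Theorems of other authors

**Theorem A** (Lugosi and Nobel 1996, Lemma 1). Let $\mathcal A$ be a family of Borel partitions of $\mathbb R^d$, each with at most $K$ cells. Suppose it induces at most $\Delta$ distinct partitions on any set of $2n$ points. Then for every law $P$ and every $\varepsilon>0$,
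$$\Pr\Big\{\sup_{\pi\in\mathcal A}\sum_{A\in\pi}|P_n(A)-P(A)|>\varepsilon\Big\}\le4\,\Delta\,2^Ke^{-n\varepsilon^2/32}.$$

**Theorem B** (Csiszár and Körner 2011, Lemma 2.7). If two probability vectors on $K$ points are at $\ell_1$ distance $\varepsilon\le1/2$, their entropies differ by at most $\varepsilon\log(K/\varepsilon)$.

**Theorem C** (product Ramsey theorem; see Graham et al. 1990). For all $r,s,t$ there is $u$ such that every colouring of $\{1,\dots,u\}^r$ with $s$ colours is constant on some product of $r$ sets of size $t$.

**Theorem D** (see Kechris 1995). Borel subsets of $\mathbb R^d$ and their continuous images are analytic. Every nonempty analytic set is a continuous image of the Polish space $\mathbb N^{\mathbb N}$.

**Theorem E** (see Falconer 2014). The packing dimension of a set in $\mathbb R^d$ is the infimum, over its countable covers by bounded sets, of the supremum of their upper box dimensions. Lipschitz maps do not increase it. Upper box dimension is unchanged by taking closures, and for a finite union it is the largest of the values for the members.
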